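# Minimum Distance Regression Model Checking with an Arbitrarily Narrow Window

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koul and Ni (2004) check a parametric regression model by minimizing an $L_2$ norm of kernel smoothed residuals. Their theory uses two window widths, both of which must shrink slowly. We ask what happens when there is a single width $h$ and it tends to zero arbitrarily fast. The kernel is proportional to $\exp(-|u|^p)$. The $d$ dimensional design has a bounded, compactly supported density, continuous and positive near the region of integration. The model is smooth and identifiable, and the errors have bounded conditional fourth moments and variances bounded away from zero.

The minimum distance estimator is $n^{1/2}$-consistent for every $h\to0$. If $nh^d$ has a limit in $[0,\infty]$, it is asymptotically normal, with at most twice the usual covariance. The studentized minimized distance has a standard normal null limit, for every $h\to0$ and all such errors, if and only if $d\ge2$ and $p\le 3d/2$. For $d\ge 2$ and larger $p$ the exact condition is $n^2h^d\to\infty$, and for the Gaussian kernel on the line it is $n^3h^2\to\infty$. If $d\ge3$ and $p<3d/2$, then however small $h$ is, the test detects local alternatives of any order larger than $n^{-1/4}$ in a fixed continuous direction not tangent to the model. At $h=0$ the Gaussian kernel yields a test on the Delaunay graph of the design, valid for $d\ge2$.

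*Subject classification:* 62G10, 62G20, 60D05.
*Keywords and phrases:* Lack-of-fit test, small bandwidth, Nadaraya–Watson weights, Voronoi cell, self-normalized sum.

## 1 Introduction

This paper is about the lower limit on the window width in minimum distance model checking. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y)$, where $X$ is $d$-dimensional, and let $\mu(x)=E(Y|X=x)$. For a given family $\{m_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^q$, we wish to test

$$H_0:\ \mu=m_{\theta_0}\ \text{ on the support of }X,\ \text{ for some }\theta_0\in\Theta .$$

Given a kernel $K$, a window width $h=h_n$ and a measure $G$ on a compact set $\mathcal I$, put $K_h(u)=h^{-d}K(u/h)$ and

$$w_i(x)=\frac{K_h(x-X_i)}{\sum_jK_h(x-X_j)},\qquad M_n(\theta)=\int\Big[\sum_iw_i(x)\{Y_i-m_\theta(X_i)\}\Big]^2dG(x).$$

Let $\hat\alpha_n$ be a measurable minimizer of $M_n$.

The distance $M_n$ is that of Härdle and Mammen (1993), who take $h\propto n^{-1/(d+4)}$. Koul and Ni (2004) introduce $\hat\alpha_n$, but set it aside on account of a bias which they attribute to the density estimator $\hat f_h$ in the denominator of $w_i$. They re-estimate the density with a second window. For the resulting estimator and test they prove asymptotic normality when $h\sim n^{-a}$ and $a<\min\{1/(2d),\,4/(d(d+4))\}$.

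There is a reason to return to $M_n$. With a common window the weights sum to one. If $K$ is positive, they do not disappear when the window becomes too narrow to contain any observation. For the kernels studied here they turn into the indicators of the Voronoi cells of the design. It is therefore natural to ask whether $M_n$ needs any lower bound on $h$ at all. The question also has a practical side, since $nh^d$ is seldom large in several dimensions.

Let $\hat\varepsilon_i=Y_i-m_{\hat\alpha_n}(X_i)$, and define

$$a_{ij}=n\int w_iw_j\,dG\quad(i\ne j),\qquad D_n=\frac{\sum_{i\ne j}a_{ij}\hat\varepsilon_i\hat\varepsilon_j}{\big(2\sum_{i\ne j}a_{ij}^2\hat\varepsilon_i^2\hat\varepsilon_j^2\big)^{1/2}},\tag{1.1}$$

with $0/0=0$. The numerator is $nM_n(\hat\alpha_n)$ less its diagonal terms. Apart from the factor 2, which is needed for unit variance, $D_n$ is the statistic of Koul and Ni with the two windows and the two kernels taken equal.

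Let $K(u)\propto\exp(-|u|^p)$. Under the assumptions of Section 2, we show that $\hat\alpha_n$ is $n^{1/2}$-consistent for every $h\to0$. If $nh^d$ has a limit in $[0,\infty]$, then $\hat\alpha_n$ has no asymptotic bias, and its limiting covariance lies between that of Koul and Ni and twice that matrix. For the test the answer depends on the dimension and on the tail of the kernel.

| Dimension and kernel | $D_n\to_d\mathcal N(0,1)$ under $H_0$, given $h\to0$ |
|---|---|
| $d\ge2$, $p\le3d/2$ | always |
| $d\ge2$, $p>3d/2$ | if and only if $n^2h^d\to\infty$ |
| $d=1$, $p=2$ | if and only if $n^3h^2\to\infty$ |
| $d=1$, any $p$ | fails for some $h$ |

The negative statements are proved for symmetric errors that are independent of the design and have no atom at zero, such as normal errors. In particular, the Gaussian kernel needs no lower bound on $h$ precisely when $d\ge2$.

The threshold has a geometric explanation. Let $d\geq 2$, and measure distance in units of the mean spacing $n^{-1/d}$. As $h\to0$, the overlap $a_{ij}$ of two points at a small distance $t$ is proportional to $t^{-\beta}$, up to a logarithm, where $\beta=\max(1,p-d)$. A given point has a neighbour that close with probability of order $t^d$. So the closest pairs are negligible in (1.1) when $\beta\le d/2$, and dominate it otherwise.

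Earlier theory for kernel tests stops well short of this range. For the related statistic of Zheng (1996), the general limit theory of Kankanala and Zinde-Walsh (2022) assumes $nh^d\to\infty$. Li and Yuan (2019) treat Gaussian kernel tests for densities under $n^2h^d\to\infty$. That is the natural limit when the weight of a pair is a fixed function of $(X_i-X_j)/h$, since otherwise only a bounded number of pairs share a window; see Jammalamadaka and Janson (1986). The first row of the table passes this limit. On the estimation side, the kernel estimators of Cattaneo, Crump and Jansson (2014) and Cattaneo, Jansson and Nagasawa (2025) also require $n^2h^d\to\infty$, and they lose $n^{1/2}$-consistency once $nh^d\to0$.

We borrow several tools. Conditioning on the design and applying a theorem of de Jong (1987) is the approach of Guerre and Lavergne (2005), among others. Lemma 4.1 uses the local Poisson approximation of Penrose and Yukich (2003). The bound 2 extends to all window widths a known bound for Voronoi cells; see Devroye, Györfi, Lugosi and Walk (2017). The failure of normality is of the kind found for self-normalized sums by Logan, Mallows, Rice and Shepp (1973). Residual products over nearest neighbour graphs are used for testing by Liu, Zhu, Liao, Tian and Zhou (2026). The Delaunay weights that arise at $h=0$ are those of the random lattice Laplacian of Christ, Friedberg and Lee (1982).

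Section 2 lists the assumptions. Sections 3 and 4 treat the estimator. Section 5 gives the null theory of the test, including the case $h=0$, and Section 6 deals with its power. We consider only nonrandom $h$, and we do not identify the limit laws in the nonnormal cases.

## 2 Assumptions

Write $\varepsilon=Y-\mu(X)$ and $\varepsilon_i=Y_i-\mu(X_i)$. The following conditions on the errors, the design and $G$ are in force throughout.

**(e)** $E(\varepsilon^4|X)$ is bounded, and $\sigma^2(X):=E(\varepsilon^2|X)$ is bounded away from zero.

**(f)** $X$ has a bounded density $f$ that vanishes outside a compact set $\mathcal X$. On an open set containing $\mathcal I$, $f$ is continuous and positive.

**(g)** $G$ has a bounded, a.e. continuous density $g$ that vanishes outside $\mathcal I$, and $G(\mathcal I)>0$.

So are the following conditions on the kernel, the window and the model.

**(k)** $K$ is the density proportional to $\exp(-|u|^p)$, where $p>0$ and $|\cdot|$ is the Euclidean norm.

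**(h)** $h=h_n>0$ is nonrandom and tends to zero.

**(m1)** $\Theta$ is compact, $m_\theta(x)$ is continuous on $\Theta\times\mathcal X$, and $\int(m_\theta-m_{\theta_0})^2dG>0$ for $\theta\ne\theta_0$.

**(m2)** $\theta_0$ is interior to $\Theta$. For $\theta$ near $\theta_0$, the first and second $\theta$-derivatives $\dot m_\theta(x)$ and $\ddot m_\theta(x)$ exist and are continuous in $(\theta,x)$. With $\dot m=\dot m_{\theta_0}$, the matrix $\Sigma_0=\int\dot m\dot m^TdG$ is positive definite.

No derivative of $f$ is needed. Compactly supported kernels, which Koul and Ni use, are discussed in Remark 5.1.

It is convenient to rescale the design. Put

$$\delta=n^{-1/d},\quad Z_i=X_i/\delta,\quad\Delta_{ij}=|Z_i-Z_j|,\quad\lambda=h/\delta,\quad\tau=\lambda^p,\quad L=\max(1,\lambda),\quad\nu=\min(p,1).$$

The density of $Z_i$ is at most $C/n$, and $\lambda^d=nh^d$. With $g_n(z)=g(\delta z)$, let

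$$W_i(z)=w_i(\delta z)=\frac{e^{-|z-Z_i|^p/\tau}}{\sum_je^{-|z-Z_j|^p/\tau}},\qquad b_i=\int W_ig_n\,dz .$$

Then $a_{ij}=\int W_iW_jg_n\,dz$ for $i\neq j$. Let $A=(a_{ij})$, with $a_{ii}=0$, and let $\|A\|_F$ be its Frobenius norm. The row sums $s_i=\sum_ja_{ij}$ satisfy $s_i\le b_i$ and form a vector $s$.

In the sequel $n$ is large, and $c,C$ are positive constants free of $n$ and $h$. The symbol $\|\cdot\|_k$ denotes the $L_k$ norm *conditional on* $(Z_1,Z_2)$, and $\Delta=\Delta_{12}$. We write $\xi_n\gtrsim_pc_n$ if for every $\zeta>0$ there is a $c>0$ with $\liminf P(\xi_n\ge cc_n)\ge1-\zeta$. A ball $U$ is called *admissible* if $g$ is bounded away from zero on the concentric ball of twice the radius. By (g), such balls exist.

## 3 Consistency of $\hat\alpha_n$

We begin with a bound on the weights that holds for every $h$.

**Lemma 3.1** *For every $k\ge1$ and every $z$ with $\delta z\in\mathcal I$,*

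$$\|W_1(z)\|_k\le CL^{-d}\exp\{-c(|z-Z_1|/L)^\nu\}.\tag{3.1}$$

*Consequently $\|b_1\|_k\le C$, and $\int\sum_iw_i(x)|X_i-x|\,dG(x)=o_p(1)$.*

**Proof.** Let $t=|z-Z_1|$ and $r=\max(t/2,L)$, and let $N$ count the $j\ge3$ with $|Z_j-z|\le r$. Since $r\le Cn^{1/d}$, condition (f) shows that $N$ is binomial with $EN\ge cr^d$. Hence

$$P(N=0)\le e^{-cr^d},\qquad E(N^{-k};N\ge1)\le Cr^{-dk}.$$

On $\{N\ge1\}$ we have $W_1(z)\le N^{-1}\exp\{-(t^p-r^p)/\tau\}$. If $t\ge2L$, this is at most $N^{-1}\exp\{-c(t/L)^p\}$, because $\tau\le L^p$. If $t<2L$ and $\lambda>1$, it is at most $e/N$. Using $W_1\le1$ on $\{N=0\}$ gives (3.1) in both cases. If $t<2L$ and $\lambda\le1$, then (3.1) is trivial.

Minkowski's inequality now bounds $\|b_1\|_k$. By (3.1), the last integral in the lemma has mean at most $C\delta L=C\max(\delta,h)\to0$. □

The next theorem allows for local alternatives, which will be needed in Section 6. The law of $(X,\varepsilon)$ is held fixed.

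**Theorem 3.1** *Suppose $\mu=m_{\theta_0}+\gamma_n\eta$, where $\eta$ is continuous on $\mathcal X$ and $0\le\gamma_n\to0$. Then*

$$\hat\alpha_n-\theta_0=\Sigma_0^{-1}\Big\{\frac1n\sum_ib_i\dot m(X_i)\varepsilon_i+\gamma_n\int\dot m\,\eta\,dG\Big\}+o_p(n^{-1/2}+\gamma_n),\tag{3.2}$$

*and the first term in braces is $O_p(n^{-1/2})$. In particular, $\hat\alpha_n$ is $n^{1/2}$-consistent under $H_0$.*

**Proof.** Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_G$ for the inner product and norm of $L_2(G)$. Put $\bar\varepsilon=\sum_iw_i\varepsilon_i$, and $S\phi=\sum_iw_i\phi(X_i)$ for $\phi\in C(\mathcal X)$. By Lemma 3.1 and uniform continuity,

$$\int\sum_iw_i(x)|\phi(X_i)-\phi(x)|\,dG(x)=o_p(1).\tag{3.3}$$

Since $S\phi$ is bounded, this gives $\|S\phi-\phi\|_G=o_p(1)$.

Next, $\langle\bar\varepsilon,S\phi\rangle=n^{-1}\sum c_i\varepsilon_i$, where $c_i=n\langle w_i,S\phi\rangle$. The differences $d_i=|c_i-b_i\phi(X_i)|$ satisfy $d_i\le Cb_i$, and $n^{-1}\sum d_i$ is at most twice the left side of (3.3). Hence

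$$n^{-1}\sum d_i^2\le\Big(n^{-1}\sum d_i\Big)^{1/2}\Big(Cn^{-1}\sum b_i^3\Big)^{1/2}=o_p(1).$$

Computing variances given the design, we obtain

$$\langle\bar\varepsilon,S\phi\rangle=n^{-1}\sum b_i\phi(X_i)\varepsilon_i+o_p(n^{-1/2})=O_p(n^{-1/2}).\tag{3.4}$$

Both $\|S\phi-\phi\|_G$ and $\langle\bar\varepsilon,S\phi\rangle$ are Lipschitz in $\phi$ for the supremum norm. The Lipschitz constants are $C$ and $n^{-1}\sum b_i|\varepsilon_i|=O_p(1)$. So both quantities are $o_p(1)$ uniformly on compact subsets of $C(\mathcal X)$.

Now $M_n(\theta)=\|\bar\varepsilon+S(\mu-m_\theta)\|_G^2$. Therefore $M_n(\theta)-\|\bar\varepsilon\|_G^2$ converges in probability to $\|m_\theta-m_{\theta_0}\|_G^2$, uniformly on $\Theta$, and $\hat\alpha_n$ is consistent by (m1). For the same reason,

$$\tfrac12\ddot M_n(\theta)=\int(S\dot m_\theta)(S\dot m_\theta)^TdG-\langle\bar\varepsilon+S(\mu-m_\theta),S\ddot m_\theta\rangle=\Sigma_0+o_p(1),$$

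uniformly on shrinking neighbourhoods of $\theta_0$. Finally,

$$-\tfrac12\dot M_n(\theta_0)=\langle\bar\varepsilon,S\dot m\rangle+\gamma_n\langle S\eta,S\dot m\rangle .$$

Expanding the equation $\dot M_n(\hat\alpha_n)=0$ and using (3.4) yields (3.2). □

## 4 Asymptotic distribution of $\hat\alpha_n$

Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. For $0<\kappa<\infty$ put

$$\bar K(z)=\exp(-|z|^p/\kappa^{p/d}),\qquad T(z)=\sum_{y\in\Pi}\bar K(z-y),\qquad B_\kappa=\int\frac{\bar K(z)}{\bar K(z)+T(z)}\,dz .$$

Let $B_0$ be the volume of the Voronoi cell of the origin in $\Pi\cup\{0\}$, and let $B_\infty=1$. Define $v(\kappa)=EB_\kappa^2$.

**Theorem 4.1** *Suppose $H_0$ holds and $nh^d\to\kappa\in[0,\infty]$. Then $n^{1/2}(\hat\alpha_n-\theta_0)\to_d\mathcal N_q(0,\Sigma_0^{-1}\Sigma_\kappa\Sigma_0^{-1})$, where*

$$\Sigma_\kappa=\int_{\mathcal I}v(\kappa f(x))\,\frac{\sigma^2(x)\dot m(x)\dot m^T(x)g^2(x)}{f(x)}\,dx .$$

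*Moreover $1\le v\le2$, so that $\Sigma_\infty\le\Sigma_\kappa\le2\Sigma_\infty$.*

The matrix $\Sigma_\infty$ is the one that Koul and Ni obtain with two windows. The proof rests on a law of large numbers.

**Lemma 4.1** *If $nh^d\to\kappa\in[0,\infty]$ and $\phi$ is bounded and measurable, then*

$$n^{-1}\sum_i b_i^2\phi(X_i)\to I:=\int_{\mathcal I}v(\kappa f)\,\phi\, g^2f^{-1}dx\quad\text{in probability}.$$

**Proof.** Condition on $X_1=x_1$ and $X_2=x_2$, two distinct continuity points of $g$. We claim that $(b_1,b_2)$ converges in law to a pair of independent variables distributed as $g(x_i)B_{\kappa f(x_i)}/f(x_i)$, read as zero when $x_i\notin\mathcal I$. In view of the moment bounds in Lemma 3.1, the claim implies

$$Eb_1^2\phi(X_1)\to I,\qquad Eb_1^2b_2^2\phi(X_1)\phi(X_2)\to I^2,$$

and the lemma follows. If $x_i\notin\mathcal I$, then $b_i\to0$ by (3.1). So let $x_1,x_2\in\mathcal I$.

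Suppose first that $\kappa=\infty$. Then $b_i=\int K(u)g(x_i+hu)/\hat f_h(x_i+hu)\,du$, where $\hat f_h(x)=n^{-1}\sum_jK_h(x-X_j)$. For each $u$ the integrand tends in probability to $K(u)g(x_i)/f(x_i)$. By (3.1) its $L_2$ norm is at most $Ce^{-c|u|^\nu}$. This proves the claim.

Now let $\kappa<\infty$. Restrict the integral defining $b_i$ to $|z-Z_i|\le R$. By (3.1), the mean error is uniformly small when $R$ is large. Next, delete from the denominator of $W_i$ all points with $\Delta_{ij}>R'$, where $R'>2R$. This changes $W_i(z)$ by at most

$$\sum_{j:\Delta_{ij}>R'}\exp\big[-\{(\Delta_{ij}-R)^p-R^p\}/\tau\big].$$

Since $\tau$ is bounded, the mean of this sum tends to zero as $R'\to\infty$, uniformly in $n$.

The configurations within distance $R'$ of $Z_1$ and of $Z_2$, recentred, converge in total variation to independent Poisson processes of intensities $f(x_1)$ and $f(x_2)$. For a fixed finite configuration the truncated integral converges, by bounded convergence. When $\kappa=0$, the truncated weight tends a.e. to the indicator of the Voronoi cell. Let $R'\to\infty$, then $R\to\infty$, and rescale each process to unit intensity. This gives the claim. □

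**Proof of Theorem 4.1.** Given the design, the summands of $n^{-1/2}\sum b_i\dot m(X_i)\varepsilon_i$ are independent and centered. Their total covariance tends to $\Sigma_\kappa$ by Lemma 4.1. Their fourth moments add up to at most $Cn^{-2}\sum b_i^4=o_p(1)$. The limit law follows from Lyapunov's theorem and (3.2).

To bound $v$, let $0<\kappa<\infty$ and $H(t)=\int(1-e^{-t\bar K(z)})\,dz$. Then $H$ increases from $0$ to $\infty$, $H'(t)=\int\bar Ke^{-t\bar K}dz$, and $Ee^{-tT(z)}=e^{-H(t)}$. Writing $1/a=\int_0^\infty e^{-ta}dt$ gives

$$EB_\kappa=\int_0^\infty H'(t)e^{-H(t)}dt=1,$$

so that $v\ge1$. Since $T\ge0$, we have $Ee^{-tT(z)-t'T(z')}\le e^{-\max\{H(t),H(t')\}}$. Therefore

$$v(\kappa)\le\int_0^\infty\!\!\int_0^\infty H'(t)H'(t')e^{-\max\{H(t),H(t')\}}dt\,dt'=\int_0^\infty\!\!\int_0^\infty e^{-\max(u,u')}du\,du'=2 .$$

For $\kappa=0$, the point $z$ lies in the cell with probability $e^{-u}$, where $u$ is the volume of a ball of radius $|z|$. The same two integrals result. □

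## 5 Asymptotic distribution of the minimized distance

In this section the residuals in (1.1) may come from any estimator $\tilde\theta=\theta_0+O_p(n^{-1/2})$. By Theorem 3.1, $\hat\alpha_n$ is one such estimator.

**Theorem 5.1** *Suppose $H_0$ holds.*

*(A) $D_n\to_d\mathcal N(0,1)$ in each of the following cases:*

- *(i) $d\ge2$ and $p\le3d/2$;*
- *(ii) $d\ge2$, $p>3d/2$ and $n^2h^d\to\infty$;*
- *(iii) $d=1$, $p=2$ and $n^3h^2\to\infty$;*
- *(iv) $d$ and $p$ are arbitrary, and $nh^d>1$ for all large $n$.*

*(B) Suppose also that $\varepsilon$ is symmetric and independent of $X$, with $P(\varepsilon=0)=0$. Then $D_n$ does not converge in law to $\mathcal N(0,1)$ in any of the following cases:*

- *(i) $d\ge2$, $p>3d/2$ and $\liminf n^2h^d<\infty$;*
- *(ii) $d=1$, $p=2$ and $\liminf n^3h^2<\infty$;*
- *(iii) $d=1$, with $h=n^{-1-1/p}$ if $p<2$, and $h=n^{-2}$ if $p>2$.*

Under (A), rejecting $H_0$ when $D_n$ exceeds the upper $\alpha$ point of $\mathcal N(0,1)$ thus gives asymptotic level $\alpha$.

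The proof uses six lemmas. The first reduces the problem to a property of the design. From here on, $\varepsilon$ and $\hat\varepsilon$ in matrix expressions denote the vectors of errors and residuals. For $e\in\mathbb R^n$ let $V(e)=(2\sum a_{ij}^2e_i^2e_j^2)^{1/2}$.

**Lemma 5.1** *Under $H_0$,*

$$\hat\varepsilon^TA\hat\varepsilon-\varepsilon^TA\varepsilon=O_p(n^{-1/2}|s|),\qquad V(\hat\varepsilon)-V(\varepsilon)=O_p(n^{-1/2}\|A\|_F).$$

*Moreover, $D_n\to_d\mathcal N(0,1)$ and $V(\hat\varepsilon)/\|A\|_F\gtrsim_p1$, provided that*

$$\max_is_i/\|A\|_F=o_p(1).\tag{5.1}$$

The next three lemmas give the size of the overlaps. For $\lambda\le1$ and $0<t\le1$ define

$$\psi(r,t)=r^{d-2}\min(r,\tau r^{2-p}/t),\qquad\Psi(t)=\begin{cases}\min(1,\tau/t),&d=1,\ p\le2,\\[2pt] \int_t^2\psi(r,t)\,dr,&\text{otherwise.}\end{cases}$$

The same formula defines $\psi(r,t)$ for $t>1$. The function $\Psi$ is nonincreasing, and $\Psi(1)\asymp\tau$. Put

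$$\beta=\max(1,p-d),\qquad\Psi_0=\Psi(\delta),\qquad Q=n\int_\delta^1\Psi^2(t)t^{d-1}dt=\int_1^{1/\delta}\Psi^2(u\delta)u^{d-1}du .$$

**Lemma 5.2** *Let $\lambda\le1$.*

*(a) $\Psi(t)\le2u^\beta\Psi(ut)$ for $1\le u\le t^{-1/2}$.*

*(b) If $p>d+1$, then $\Psi(t)\asymp\min\{1,(\tau/t)^{d/(p-1)}\}$ for $t\le\lambda$, and $\Psi(t)\asymp\tau t^{d-p}$ for $\lambda\le t\le1$.*

**Lemma 5.3** *For every $k\ge1$,*

$$\|a_{12}\|_k\le\begin{cases}C\,\Psi(\Delta\wedge1)\,e^{-c\Delta^\nu},&\lambda\le1,\\ C\lambda^{-d}e^{-c(\Delta/\lambda)^\nu},&\lambda>1.\end{cases}$$

For the lower bound, place the origin at the midpoint of $Z_1$ and $Z_2$. Let $R=R(z)$ and $R_0=R_0(z)$ be the larger and the smaller of $|z-Z_1|$ and $|z-Z_2|$.

**Lemma 5.4** *Let $U$ be admissible and $\zeta>0$. There is a $\rho\in(0,1)$ such that, when $X_1\in U$, each of the following has conditional probability at least $1-\zeta$ given $(Z_1,Z_2)$.*

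*(a) If $\lambda\le1$ and $\Delta\le\rho$, then for each $\Lambda>0$,*

$$a_{12}\ge c_{\zeta,\Lambda}\,\mathrm{vol}\{z:|z|\le2\rho,\ R^p-R_0^p\le\Lambda\tau\}.\tag{5.2}$$

*In particular, $a_{12}\ge c_\zeta\Psi(\Delta)$ if $d\ge2$ or $(d,p)=(1,2)$.*

*(b) If $\lambda>1$ and $\Delta\le\lambda$, then $a_{12}\ge c_\zeta\lambda^{-d}$.*

The last two lemmas sum these bounds over pairs.

**Lemma 5.5** *Let $U$ be admissible. Let $\chi\ge0$ be bounded and vanish outside $[0,L]$, with $J=n\int\chi(t)t^{d-1}dt>0$. Suppose that each pair $(i,j)$ with $X_i\in U$ and $\chi(\Delta_{ij})>0$ has a certain property with conditional probability at least $1-\zeta$, given $(Z_i,Z_j)$. Then the sum of $\chi(\Delta_{ij})$ over those pairs that have the property is at least $cJ$, with probability at least*

$$1-4\zeta-C(J^{-1}\sup\chi+n^{-1}).$$

**Lemma 5.6** *Let $\lambda\le1$. For $k\in\{2,4\}$ and $0<t_0\le1/2$,*

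$$E\sum_i\Big(\sum_ja_{ij}I\{\Delta_{ij}\ge t_0\}\Big)^k\le Cn\int_{t_0}^1\Psi^k(t)t^{d-1}dt.\tag{5.3}$$

*Consequently $\|A\|_F^2\le|s|^2=O_p(Q)$ and $\sum s_i^4=O_p(\Psi_0^2Q)$.*

We also need the following special case of Theorem 5.2 of de Jong (1987).

**Theorem 5.2** *For each $n$, let $\xi\in\mathbb R^n$ have independent coordinates with mean 0, variance 1 and uniformly bounded fourth moments. Let $F$ be a nonrandom symmetric matrix with zero diagonal. If the spectral norm of $F$ is $o(\|F\|_F)$, then $\xi^TF\xi/(\sqrt2\,\|F\|_F)\to_d\mathcal N(0,1)$.*

**Proof of Lemma 5.1.** Let $u=\tilde\theta-\theta_0$. Uniformly in $i$,

$$t_i:=\varepsilon_i-\hat\varepsilon_i=u^T\dot m(X_i)+O_p(n^{-1}).$$

For bounded $\phi$, the sum $\sum a_{ij}\varepsilon_i\phi(X_j)$ has conditional mean zero and conditional variance at most $C|s|^2$. Also $\sum s_i\le n^{1/2}|s|$. Hence

$$\varepsilon^TAt=O_p(n^{-1/2}|s|)+O_p(n^{-1})\sum s_i|\varepsilon_i|=O_p(n^{-1/2}|s|),$$

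and $t^TAt=O_p(n^{-1}\sum s_i)=O_p(n^{-1/2}|s|)$. This proves the first estimate. The second follows from the triangle inequality, since $|\hat\varepsilon_i\hat\varepsilon_j-\varepsilon_i\varepsilon_j|\le O_p(n^{-1/2})(1+|\varepsilon_i|+|\varepsilon_j|)$ uniformly in $i,j$.

Under (5.1) both errors are $o_p(\|A\|_F)$, because $|s|\le n^{1/2}\max s_i$. Let $F=(a_{ij}\sigma(X_i)\sigma(X_j))$. Its spectral norm is at most $C\max s_i$, and $\|F\|_F\asymp\|A\|_F$. Given the design, $V^2(\varepsilon)$ has mean $2\|F\|_F^2$ and variance at most

$$C\sum_i\Big(\sum_ja_{ij}^2\Big)^2\le C\max_is_i^2\,\|A\|_F^2 .$$

Thus $V^2(\varepsilon)/(2\|F\|_F^2)\to1$ in probability. Now apply Theorem 5.2 conditionally on the design, along subsequences on which (5.1) holds almost surely. □

**Proof of Lemma 5.2.** Part (a) is clear for $\Psi(t)=\min(1,\tau/t)$. Otherwise, the intervals $[ut,2]$ and $[t,2/u]$ cover $[t,2]$. Since $\psi(r,t)\le u\psi(r,ut)$, the first contributes at most $u\Psi(ut)$ to $\Psi(t)$. On the second, substitute $r=r'/u$ and use

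$$u^{-1}\psi(r'/u,t)\le\max(u^{-d},u^{p-d})\,\psi(r',ut).$$

Its contribution is therefore at most $u^\beta\Psi(ut)$.

For (b), let $r_*=(\tau/t)^{1/(p-1)}$, so that $\psi(r,t)=\min(r^{d-1},r_*^{p-1}r^{d-p})$. We have $r_*\ge t$ when $t\le\lambda$, and $r_*\le t$ when $t\ge\lambda$. Integration gives the result, because $d-p<-1$. □

**Proof of Lemma 5.3.** For $\lambda>1$, use $\|W_1W_2\|_k\le\|W_1\|_{2k}\|W_2\|_{2k}$ and (3.1), and integrate over $z$.

Let $\lambda\le1$. Write $z=(\xi,y)$, where $\xi$ is the coordinate along $Z_1-Z_2$. Then $R^2-R_0^2=2|\xi|\Delta$ and $R\ge\max(|z|,\Delta/2)$. The function $(1-x^p)/(1-x^2)$ lies between positive constants on $[0,1)$, so

$$R^p-R_0^p\asymp|\xi|\,\Delta\,R^{p-2}.\tag{5.4}$$

The smaller of $W_1,W_2$ is at most $\exp\{-(R^p-R_0^p)/\tau\}$. The larger has norm at most $Ce^{-cR_0^\nu}$, by (3.1). Considering separately $R_0\ge R/2$ and $R_0<R/2$, and using $\tau\le1$, we get for $\delta z\in\mathcal I$

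$$\|W_1W_2\|_k\le Ce^{-cR^\nu}\exp(-c|\xi|\Delta R^{p-2}/\tau).\tag{5.5}$$

If $(d,p)=(1,2)$, integrating (5.5) proves the lemma.

In general, integrate (5.5) over a shell $r\le R<2r$, first in $\xi$ and then in $y$. The result is at most $Cr\psi(r,\Delta)e^{-cr^\nu}$. Multiplying $r$ by a bounded factor changes $\psi$ by a bounded factor. Summing over $r=2^{j-1}\Delta$, $j\ge0$, therefore gives

$$\|a_{12}\|_k\le C\int_\Delta^\infty\psi(r,\Delta)e^{-cr^\nu}dr .$$

For $r\ge1$ we have $\psi(r,\Delta)\le r^d\min(1,\tau/\Delta)$. This settles the case $\Delta>1$. For $\Delta\le1$ it also takes care of the range $r>2$, since $\Psi(\Delta)\ge c\min(1,\tau/\Delta)$. The range $r\le2$ contributes at most $\Psi(\Delta)$ by definition, except when $d=1$ and $p<2$. In that case $\psi=\min(1,\tau r^{1-p}/\Delta)$, whose integral over $[0,2]$ is at most $C\min(1,\tau/\Delta)$. □

**Proof of Lemma 5.4.** (a) Let $c_1=(4/5)^p-(1/4)^p$. Consider the event that $|Z_j|>10\rho$ for all $j\ge3$ and $\sum_{j\ge3}\exp(-c_1|Z_j|^p)\le M$. Its complement has conditional probability at most $C\rho^d+C/M$. Choose $\rho$ and $M$ to make this at most $\zeta$.

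On this event, for $|z|\le2\rho$ and $j\ge3$, we have $R\le|Z_j|/4$ and $|z-Z_j|\ge4|Z_j|/5$. As $\tau\le1$, it follows that $\sum_{j\ge3}W_j\le M\min(W_1,W_2)$. If also $R^p-R_0^p\le\Lambda\tau$, then

$$\min(W_1,W_2)\ge(1+e^\Lambda+M)^{-1}.$$

Since $g_n\ge c$ for $|z|\le2\rho$, this proves (5.2).

For $d\ge2$, consider the set

$$\Delta/2\le|y|\le\rho,\qquad|\xi|\le\min(|y|,\tau|y|^{2-p}/\Delta).$$

On it $R\asymp|y|$, so $R^p-R_0^p\le C\tau$ by (5.4). Its volume is $c\int_{\Delta/2}^\rho\psi(r,\Delta)\,dr$. This is at least $c_\rho\Psi(\Delta)$, because $\int_\rho^2\psi\,dr\le C_\rho\int_{\rho/2}^\rho\psi\,dr$. For $(d,p)=(1,2)$, use instead the set $|z|\le\rho\min(1,\tau/\Delta)$.

(b) For $|z-Z_1|\le\lambda$, the numerators of $W_1$ and $W_2$ are at least $\exp(-2^p)$. Their common denominator is at most $\sum_j\exp\{-(\Delta_{1j}/\lambda-1)_+^p\}$, which has conditional mean at most $C\lambda^d$. With conditional probability at least $1-\zeta$, therefore, $W_1W_2\ge c\zeta^2\lambda^{-2d}$ throughout this ball. Since $h\to0$, $g_n\ge c$ on the ball. Integration gives (b). □

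**Proof of Lemma 5.5.** The sum $\Xi=\sum_{i\ne j}\chi(\Delta_{ij})I\{X_i\in U\}$ has mean $E\Xi\asymp J$. Its variance is at most $C(J\sup\chi+J^2/n)$. The two terms come from pairs of summands with two indices and with one index in common. Chebyshev's inequality thus bounds $P(\Xi<\frac34E\Xi)$ by $C(J^{-1}\sup\chi+n^{-1})$.

The pairs without the property contribute at most $\zeta E\Xi$ in mean. Their contribution exceeds $\frac14E\Xi$ with probability at most $4\zeta$. □

**Proof of Lemma 5.6.** Let $\omega_j=(1+\Delta_{1j})^{-d-1}$, $\Omega=\sum_{j\ge2}\omega_j$ and $I_j=I\{\Delta_{1j}\ge t_0\}$. Given $(Z_1,Z_2)$, $\Omega$ is a sum of independent $[0,1]$-valued variables with bounded total mean. So all its conditional moments are bounded. By Hölder's inequality,

$$\Big(\sum_ja_{1j}I_j\Big)^k\le\Omega^{k-1}\sum_ja_{1j}^k\,\omega_j^{1-k}I_j .$$

The conditional Cauchy–Schwarz inequality and Lemma 5.3 now bound the left side of (5.3) by

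$$Cn\int_{t_0}^\infty\Psi^k(t\wedge1)\,e^{-ct^\nu}(1+t)^{(d+1)(k-1)}t^{d-1}dt .$$

The range $t>1$ contributes at most $Cn\Psi^k(1)$, which is absorbed by monotonicity of $\Psi$. This proves (5.3).

The probability that some $\Delta_{ij}<\zeta\delta$ is at most $C\zeta^d$. Lemma 5.2(a) gives $\Psi(\zeta\delta)\le C_\zeta\Psi_0$ and $Q\ge c\Psi_0^2$. With $t_0=\zeta\delta$, the right side of (5.3) is therefore at most $C_\zeta\Psi_0^{k-2}Q$. The remaining claims follow. □

**Proof of Theorem 5.1(A).** We verify (5.1). By passing to subsequences, we may suppose that $\lambda>1$ for all $n$, or that $\lambda\le1$ for all $n$.

Let $\lambda>1$. Lemmas 5.4(b) and 5.5, with $\chi=I_{[0,\lambda]}$, give

$$\|A\|_F^2\gtrsim_pn\lambda^d\cdot\lambda^{-2d}=h^{-d}.$$

If $h^{-d}\ge n^{1/2}$, then (5.1) holds because $\max b_i=O_p(n^{1/8})$, by Lemma 3.1.

Otherwise $\lambda^d>n^{1/2}$. Cover $\mathcal I/\delta$ by $O(n)$ balls of radius $\lambda/2$ centered in that set. By Chernoff's bound, with probability tending to one each of them contains at least $c\lambda^d$ design points. On that event $W_i(z)\le C\lambda^{-d}e^{-|z-Z_i|^p/\tau}$ on $\mathcal I/\delta$. So $\max b_i\le C$, and (5.1) holds again. This covers case (iv).

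Now let $\lambda\le1$. It suffices to show that

$$Q/\Psi_0^2\to\infty.\tag{5.6}$$

Indeed, apply Lemmas 5.4(a) and 5.5 with $\chi=\Psi^2I_{[\delta,\rho]}$. Here $\sup\chi=\Psi_0^2$, and $J\ge c_\rho Q$ by monotonicity of $\Psi$. So (5.6) implies $\|A\|_F^2\gtrsim_pQ$. Lemma 5.6 then gives $\max s_i^4/\|A\|_F^4=O_p(\Psi_0^2/Q)=o_p(1)$.

In case (i) we have $\beta\le d/2$. By Lemma 5.2(a), whatever the value of $\tau$,

$$Q/\Psi_0^2\ge\frac14\int_1^{\delta^{-1/2}}u^{d-1-2\beta}du\ge\frac{\log n}{8d}.$$

In case (ii) we have $p>d+1\ge3$, and $(\lambda/\delta)^d=n^2h^d\to\infty$. For $1\le u\le\lambda/\delta$, Lemma 5.2(b) gives

$$\Psi(u\delta)\ge cu^{-d/(p-1)}\Psi_0\ge cu^{-d/2}\Psi_0 .$$

Hence $Q/\Psi_0^2\ge c\log(\lambda/\delta)\to\infty$.

In case (iii), $\Psi(u\delta)=1$ for $u\le\tau/\delta=n^3h^2$. Hence $Q/\Psi_0^2\ge n^3h^2-1\to\infty$. □

**Proof of Theorem 5.1(B).** Along a subsequence, $\lambda\le C\delta$ in case (i) and when $d=1$, $p>2$. In the other cases $\tau\le C\delta$. In every case $\beta>d/2$, and Lemma 5.2(b) or the definition of $\Psi$ gives

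$$\Psi(u\delta)\asymp u^{-\beta}\Psi_0,\qquad1\le u\le1/\delta.\tag{5.7}$$

Thus $Q\asymp\Psi_0^2$, and $\|A\|_F\le|s|=O_p(\Psi_0)$ by Lemma 5.6.

We first show that

$$\max_{i,j}a_{ij}\gtrsim_p\Psi_0.\tag{5.8}$$

Fix $u\ge1$ and $\zeta>0$. If $X_1\in U$ and $\Delta\le u\delta$, then $a_{12}\ge c_{u,\zeta}\Psi_0$ with conditional probability at least $1-\zeta$. In cases (i) and (ii) this follows from Lemma 5.4(a) and (5.7). In case (iii) it follows from (5.2), as we now check.

- If $p>2$, then $\lambda=\delta\asymp\Psi_0$, and $R^p\le(1+u)^p\tau$ for $|z|\le\delta$.
- If $p<2$, then $\tau=\delta$ and $\Psi_0=1$. By (5.4), $R^p-R_0^p\le C_\rho u\tau$ for $\rho\le|z|\le2\rho$.

Apply Lemma 5.5 with $\chi=I_{[0,u\delta]}$, for which $J=u^d/d$. Taking $u$ large and $\zeta$ small proves (5.8).

Let $\mathcal P$ be the set of unordered pairs with $\Delta_{ij}<\delta\log n$. The probability that two of these pairs share a point is at most $Cn(\delta\log n)^{2d}\to0$. By (5.3) and (5.7), the sum of $a_{ij}^2$ over the pairs outside $\mathcal P$ has mean at most

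$$C\Psi_0^2(\log n)^{d-2\beta}=o(\Psi_0^2).$$

Put $\pi_{ij}=a_{ij}\varepsilon_i\varepsilon_j$. The errors are independent of the design and have no atom at zero. So (5.8) gives $\max_{\mathcal P}|\pi_{ij}|\gtrsim_p\Psi_0$, while $\sum_{\mathcal P}\pi_{ij}^2=O_p(\Psi_0^2)$. These facts and Lemma 5.1 yield

$$D_n=D_n^*+o_p(1),\qquad D_n^*=\sum_{\mathcal P}c_{ij},\qquad c_{ij}=\pi_{ij}\Big/\Big(\sum_{\mathcal P}\pi_{kl}^2\Big)^{1/2},$$

with $\max|c_{ij}|\gtrsim_p1$. Here all $c_{ij}$ are set to zero if $\mathcal P$ is empty or its pairs are not disjoint.

Given the design and the $|\varepsilon_i|$, the signs of the $c_{ij}$ are independent and symmetric. Therefore

$$E(D_n^*)^6\le15,\qquad E(D_n^*)^4\le3-2E\sum c_{ij}^4 .$$

Thus $(D_n^*)^4$ is uniformly integrable, and along the subsequence its mean stays bounded away from 3. A standard normal limit is impossible. □

Since (A)(i) places no lower bound on $h$, the window can be closed altogether. Let $\mathcal F_{ij}$ be the common face of the Voronoi cells of $X_i$ and $X_j$, and let $dS$ denote $(d-1)$-dimensional measure. Put

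$$a_{ij}^0=\frac1{|X_i-X_j|}\int_{\mathcal F_{ij}}g\,dS .$$

These weights vanish unless $X_i$ and $X_j$ are neighbours in the Delaunay graph. Let $D_n^0$ be (1.1) with $a_{ij}^0$ in place of $a_{ij}$.

**Corollary 5.1** *Suppose $H_0$ holds and $d\ge2$, and let the residuals come from any $n^{1/2}$-consistent estimator. Then $D_n^0\to_d\mathcal N(0,1)$.*

**Proof.** Take $p=2$, fix $n$, and let $h\to0$. Write $x=(\xi,y)$, with origin at the midpoint of $X_i,X_j$ and $\xi$ along $X_i-X_j$. Substitute $\xi=h^2t/(2|X_i-X_j|)$.

Then $w_iw_j\le e^{-|t|}$. For almost every $y$, $w_iw_j$ tends to $e^t/(1+e^t)^2$ if $(0,y)\in\mathcal F_{ij}$, and to zero otherwise. Almost surely, $g$ is continuous at almost every point of the hyperplane $\xi=0$. Dominated convergence gives

$$2a_{ij}/(nh^2)\to a_{ij}^0\quad\text{a.s.}$$

The matrix $A^0=(a_{ij}^0)$ is nonzero as soon as an admissible ball contains two design points. We can therefore choose $h_n\to0$ so fast that the numerator and denominator of $D_n$, divided by $\|A\|_F$, differ by $o_p(1)$ from those of $D_n^0$, divided by $\|A^0\|_F$. Condition (5.1) holds for this sequence, so the normalized denominator is $\gtrsim_p1$. Hence $D_n^0-D_n=o_p(1)$, and Theorem 5.1(A)(i) applies. □

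**Remark 5.1** *Compactly supported kernels.* One window also suffices for kernels of the type used by Koul and Ni. Let $K$ be a Lipschitz density with compact support and $K(0)>0$, and let $nh^d/\log n\to\infty$. Then $\hat f_h\to f$ uniformly on $\mathcal I$, in probability. So with probability tending to one, $w_i(x)\asymp n^{-1}K_h(x-X_i)$ on $\mathcal I$.

It follows that (3.3) holds, that $\max b_i=O_p(1)$, and that $n^{-1}\sum|b_i-g(X_i)/f(X_i)|=o_p(1)$, with $g/f=0$ off $\mathcal I$. Also $a_{ij}\ge c\lambda^{-d}$ whenever $X_i\in U$ and $\Delta_{ij}\le c\lambda$. These are the only properties of the weights needed for Theorem 3.1, for Theorem 4.1 with $\kappa=\infty$, and for Theorem 5.1(A)(iv). Those results therefore hold for such kernels as well.

## 6 Power

A test that keeps its level as $h\to0$ could still lose all its power. This does not happen in case (A)(i): the rate guaranteed below stops deteriorating once $h$ reaches the mean spacing $n^{-1/d}$. Define

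$$\ell_n=\begin{cases}1,&d\ge3,\ p<3d/2,\\ (\log n)^3,&(d,p)=(2,3),\\ \log n,&\text{otherwise.}\end{cases}$$

**Theorem 6.1** *Let $d\ge2$ and $p\le3d/2$. Suppose $\mu=m_{\theta_0}+\gamma_n\eta$, where $\eta$ is continuous on $\mathcal X$ and is not $G$-a.e. equal to a linear combination of the components of $\dot m$. Suppose $0<\gamma_n\to0$ and*

$$\gamma_n^4\,n\max(1,nh^d)/\ell_n\to\infty.\tag{6.1}$$

*Then $D_n$, computed from $\hat\alpha_n$, tends to $+\infty$ in probability.*

**Proof.** Again treat $\lambda\le1$ and $\lambda>1$ separately. When $\lambda>1$ we take $\ell_n=1$, which only weakens (6.1). In either case (6.1) implies $n\gamma_n^2/\ell_n\to\infty$. Put $\tau_1=\min(1,\tau)$.

For $\lambda\le1$ we have

$$\Psi(t)\le\frac\tau t\int_t^2r^{d-p}dr\le C\tau t^{-\beta},$$

where the last bound needs an extra factor $\log(2/t)$ if $p=d+1$. As $\beta\le d/2$, it follows that $Q\le Cn\tau^2\ell_n$ and $\int_0^1\Psi(t)t^{d-1}dt\le C\tau$. Lemmas 3.1, 5.3 and 5.6 now give, in both cases,

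$$|s|^2=O_p(n\tau_1^2\ell_n),\qquad\|A\|_F^2=O_p(n\tau_1^2\ell_nL^{-d}),\tag{6.2}$$

and, for every $\zeta>0$,

$$\sum s_i=O_p(n\tau_1),\qquad\sum a_{ij}I\{|X_i-X_j|>\zeta\}=o_p(n\tau_1).\tag{6.3}$$

Apply Lemmas 5.4 and 5.5 with $\chi=I_{[0,\rho]}$ if $\lambda\le1$, and with $\chi=I_{[0,\lambda]}$ if $\lambda>1$. For every admissible $U$ this gives

$$\sum_{i:X_i\in U}s_i\gtrsim_pn\tau_1.\tag{6.4}$$

Write $\hat\varepsilon=\varepsilon+e$, where $e_i=\mu(X_i)-m_{\hat\alpha_n}(X_i)$, and let

$$\eta^\perp=\eta-\dot m^T\Sigma_0^{-1}\int\dot m\,\eta\,dG .$$

By Theorem 3.1, $u=\hat\alpha_n-\theta_0=O_p(\gamma_n)$, and $e_i=\gamma_n\{\eta^\perp(X_i)+o_p(1)\}$ uniformly in $i$. By assumption, there is an admissible ball on which $|\eta^\perp|$ is bounded away from zero. Uniform continuity of $\eta^\perp$, (6.3) and (6.4) therefore yield

$$e^TAe=\gamma_n^2\Big\{\sum_is_i\,\eta^\perp(X_i)^2+o_p(n\tau_1)\Big\}\gtrsim_p\gamma_n^2n\tau_1 .$$

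For the cross term, use the expansion, uniform in $i$,

$$e_i=\gamma_n\eta(X_i)-u^T\dot m(X_i)-\tfrac12u^T\ddot m_{\theta_0}(X_i)u+o_p(\gamma_n^2).$$

Arguing as in Lemma 5.1 and using (6.2) and (6.3), we obtain

$$\varepsilon^TAe=O_p(\gamma_n|s|)+o_p(\gamma_n^2)\sum s_i|\varepsilon_i|=o_p(\gamma_n^2n\tau_1).$$

Finally, $\varepsilon^TA\varepsilon$ and $V(\hat\varepsilon)$ are both $O_p(\|A\|_F)$, which is $o_p(\gamma_n^2n\tau_1)$ by (6.1) and (6.2). Hence $D_n\to+\infty$ in probability. □

## 7 Bibliography

Cattaneo, M.D., Crump, R.K. and Jansson, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory*, **30**, 176–200.

Cattaneo, M.D., Jansson, M. and Nagasawa, K. (2025). Robust inference for convex pairwise difference estimators. arXiv:2510.05991.

Christ, N.H., Friedberg, R. and Lee, T.D. (1982). Weights of links and plaquettes in a random lattice. *Nuclear Phys. B*, **210**, 337–346.

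de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields*, **75**, 261–277.

Devroye, L., Györfi, L., Lugosi, G. and Walk, H. (2017). On the measure of Voronoi cells. *J. Appl. Probab.*, **54**, 394–408.

Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.*, **33**, 840–870.

Härdle, W. and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.*, **21**, 1926–1947.

Jammalamadaka, S.R. and Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Ann. Probab.*, **14**, 1347–1358.

Kankanala, S. and Zinde-Walsh, V. (2022). Kernel-weighted specification testing under general distributions. arXiv:2204.01683.

Koul, H.L. and Ni, P. (2004). Minimum distance regression model checking. *J. Statist. Plann. Inference*, **119**, 109–141.

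Li, T. and Yuan, M. (2019). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. arXiv:1909.03302.

Liu, M., Zhu, Q., Liao, J., Tian, L. and Zhou, D. (2026). Graph-based testing of conditional mean independence with applications to large language model evaluation. arXiv:2611.01773.

Logan, B.F., Mallows, C.L., Rice, S.O. and Shepp, L.A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.*, **1**, 788–809.

Penrose, M.D. and Yukich, J.E. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.*, **13**, 277–303.

Zheng, J.X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics*, **75**, 263–289.
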